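\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of Sup-Norm Consistency\\ for Low-Rank Graphon Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank network model can be learned from cycle and path counts. Fan, Ma, Leng and Wu proved that these counts recover the eigenvalues at rate $n^{-1/2}$ and all connection probabilities at the uniform rate $\sqrt{\log(n)/n}$. We give a short, self-contained proof for the same estimator under the same assumptions. Every normalized count is an average of binomial proportions, provided that for paths from a given node we condition on that node's latent variable alone. Hoeffding's convexity argument therefore controls all the counts at once, and one use of the inverse function theorem completes the proof. The argument also yields exponential tail bounds.
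\end{abstract}

\section{Introduction}

In a graphon model, each node of a network carries a hidden label, and a symmetric function of two labels gives the probability of an edge. When this function has finite rank, the model is described by finitely many eigenvalues and eigenfunctions. Stochastic block models are the most familiar example.

\citet{fan2025} estimate the eigenvalues from cycle counts, and the values of the eigenfunctions at a node from the numbers of paths leaving it. Their main result, Theorem~3.6, treats any fixed rank $r\ge2$. It states that the estimating equations have a locally unique solution, that the eigenvalues are estimated at rate $n^{-1/2}$, and that the connection probability matrix is estimated in sup-norm at rate $\sqrt{\log(n)/n}$.

Their proof rests on four lemmas. Lemma~L.4 treats the global counts by a conditional variance calculation and a limit theorem for U-statistics. Lemmas~L.5 and~L.6 are perturbation bounds for two polynomial systems. Lemma~L.7, the longest, controls the paths from all nodes by two telescoping arguments. The first replaces the edges one at a time by their conditional means, and the second integrates out the labels one at a time using the eigenfunction expansion.

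\textbf{Contributions.} We prove the whole theorem with one lemma, whose proof takes a few lines. The saving comes from never separating the randomness of the edges from that of the labels. Consider potential paths that leave node $i$ and have no other node in common. They share no edge, and the only label they share is that of $i$. Given this one label, the number of them that are present is exactly binomial. The normalized path count is an average of such binomial proportions, so by convexity it obeys the same exponential bound. Global counts are covered by the same observation with no conditioning. Overlapping subgraphs never have to be examined, and the variance calculation, the limit theorem and both telescoping arguments disappear.

The rest is deterministic. The estimated eigenfunction values at a node are its path counts multiplied by one matrix, which is the same for all nodes and depends smoothly on the global counts. This replaces both perturbation lemmas. We use two textbook facts without proof: Hoeffding's bound on the moment generating function of a single bounded variable, and the inverse function theorem.

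The resulting bounds hold in finite samples and have summable failure probabilities. In particular, they give the almost sure solvability asserted in the theorem, whereas the original argument gives solvability with probability tending to one.

\textbf{Literature review.} The estimator, its moment identities and the use of Vandermonde determinants to invert them are taken from \citet{fan2025}. The method of moments for networks was developed by \citet{bickel2011}. They obtain $\sqrt n$-consistency for block models by inverting a moment map. They also show that path counts from a node approach their population values, in mean square over the nodes.

Averaging over disjoint blocks is the device by which \citet[Section~5]{hoeffding1963} bounded the tails of U-statistics. \citet{janson2004} extended it to partly dependent sums, including subgraph counts, and \citet{davezies2021} use the same average for exchangeable arrays. Our Lemma~\ref{lem:blocks} is Hoeffding's argument.

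Concentration of the counts themselves is also known. \citet[Theorem~2.5]{lovasz2006} treat global counts with a martingale. For rooted counts, \citet{maugis2020} proves central limit theorems. Closest to the present work, \citet[Theorem~4.1]{sogan2026} prove a uniform $\sqrt{\log(n)/n}$ bound for any fixed family of rooted motifs, and their Proposition~3.5 shows that population path densities determine the eigenfunction values. Quoting these concentration theorems would shorten the original proof by moving its work into two other papers. We use neither. Our contribution is the reduction of the entire theorem to Hoeffding's argument, and we claim no new concentration inequality.

\textbf{Structure.} Section~\ref{sec:model} describes the model. Section~\ref{sec:theory} recalls the estimator and states the theorem, and Section~\ref{sec:discussion} discusses its scope. Appendix~\ref{app:proof} contains the proof, and Appendix~\ref{app:lemma} the lemma.

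\textbf{Notations.} We write $[n]=\{1,\dots,n\}$ and $(n)_b=n(n-1)\cdots(n-b+1)$. For a finite set $S$, let $S^{(b)}$ be the set of ordered $b$-tuples of distinct elements of $S$. The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the induced norm of a matrix, and $\wedge,\vee$ denote minimum and maximum. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on the graphon.

\section{The Low-rank Model}
\label{sec:model}

Let $f:[0,1]^2\to[0,1]$ be a graphon of the form
\begin{equation}
\label{eq:model}
f(u,v)=\sum_{k=1}^r\lambda_kG_k(u)G_k(v),
\end{equation}
where $G_1,\dots,G_r$ are orthonormal in $L^2[0,1]$. Take independent $\mathrm{Uniform}(0,1)$ variables $U_i$, one for each node $i\in[n]$, and $\xi_{ij}=\xi_{ji}$, one for each pair of distinct nodes. For $i\ne j$, set
\[
p_{ij}=f(U_i,U_j),\qquad E_{ij}=I(\xi_{ij}\le p_{ij}).
\]
There are no self-loops, so $E_{ii}=p_{ii}=0$. Only the adjacency matrix $(E_{ij})$ is observed.

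Write $G=(G_1,\dots,G_r)^\top$ and $\mu_k=\int_0^1G_k(u)\,du$. Changing the sign of $G_k$ does not change $f$, so, like \citet{fan2025}, we take $\mu_k\ge0$. Put $\theta=(\lambda_1,\dots,\lambda_r,\mu_1,\dots,\mu_r)$.

\section{Methodology and Theory}
\label{sec:theory}

\subsection{Estimation from Cycles and Paths}

Let $n\ge r+2$. The estimator uses the normalized counts of cycles, of paths from node $i$, and of all paths:
\begin{align*}
\hat c_a&=\frac1{(n)_a}\sum_{j\in[n]^{(a)}}E_{j_1j_2}\cdots E_{j_{a-1}j_a}E_{j_aj_1},&&3\le a\le r+2,\\
\hat\ell_{ia}&=\frac1{(n-1)_a}\sum_{j\in([n]\setminus\{i\})^{(a)}}E_{ij_1}E_{j_1j_2}\cdots E_{j_{a-1}j_a},&&1\le a\le r,\\
\hat s_a&=\frac1n\sum_{i=1}^n\hat\ell_{ia},&&1\le a\le r.
\end{align*}
In the notation of \citet{fan2025}, $\hat c_a=\sum_iC_i^{(a)}/(n)_a$ and $\hat\ell_{ia}=L_i^{(a)}/(n-1)_a$.

The edges in each product are distinct, so its mean given the labels is the corresponding product of values of $f$. By \eqref{eq:model} and orthonormality,
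\[
\int_{[0,1]^{a-1}}f(u,w_1)f(w_1,w_2)\cdots f(w_{a-1},v)\,dw=\sum_{k=1}^r\lambda_k^aG_k(u)G_k(v).
\]
Integrating along $u=v$, over $v$, and over $(u,v)$ gives, respectively,
\begin{equation}
\label{eq:means}
\mathbb E\hat c_a=\sum_k\lambda_k^a,\qquad
\ell_{ia}:=\mathbb E(\hat\ell_{ia}\mid U_i)=\sum_k\lambda_k^a\mu_kG_k(U_i),\qquad
\mathbb E\hat s_a=\sum_k\lambda_k^a\mu_k^2.
\end{equation}
Algorithm~\ref{alg:main} solves the sample versions of these identities.

\begin{algorithm}[htbp]
\caption{The rank-$r$ estimator of \citet[Algorithm~2]{fan2025}.}
\label{alg:main}
\begin{algorithmic}[1]
\Require The counts $\hat c_a$, $\hat\ell_{ia}$ and $\hat s_a$.
\State Let $\hat\theta=(\hat\lambda,\hat\mu)$ be a solution $(x,y)\in\mathbb R^{2r}$ of
\begin{equation}
\label{eq:system}
\begin{gathered}
|x_1|>\cdots>|x_r|,\qquad y_1,\dots,y_r\ge0,\\
\sum_kx_k^a=\hat c_a\quad(3\le a\le r+2),\qquad
\sum_kx_k^ay_k^2=\hat s_a\quad(1\le a\le r).
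\end{gathered}
\end{equation}
\State For each $i$, find $\hat g_i\in\mathbb R^r$ with $\sum_k\hat\lambda_k^a\hat\mu_k\hat g_{ik}=\hat\ell_{ia}$ for $1\le a\le r$.
\State Put $\hat\sigma_k=(n^{-1}\sum_i\hat g_{ik}^2)^{1/2}$ and $\tilde g_{ik}=\hat g_{ik}/\hat\sigma_k$.
\State Return $\hat p_{ij}=1\wedge(0\vee\sum_k\hat\lambda_k\tilde g_{ik}\tilde g_{jk})$ for $i\ne j$, and $\hat p_{ii}=0$.
\end{algorithmic}
\end{algorithm}

\subsection{Consistency in Sup-Norm}

Together with orthonormality, the following conditions are Assumption~3.5 of \citet{fan2025}.

\begin{assumption}
\label{ass:main}
(i) $|\lambda_1|>\cdots>|\lambda_r|>0$; (ii) $\mu_k\ne0$ for every $k$; (iii) $\sup_u\|G(u)\|\le K$ for some $K<\infty$.
\end{assumption}

As in the original theorem, $\hat\theta$ denotes the solution of \eqref{eq:system} in a neighborhood of $\theta$. On outcomes where a line of the algorithm is undefined, its output may be given any value.

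\begin{theorem}
\label{th:main}
Let $r\ge1$ and let Assumption~\ref{ass:main} hold. There are an open set $\mathcal U\subset\mathbb R^{2r}$ containing $\theta$ and constants $C,t_0>0$, all depending only on the graphon, such that the following hold for every $n\ge r+2$ and $0<t\le t_0$.
\begin{enumerate}
\item[(a)] With probability at least $1-4re^{-nt^2/(r+2)}$, the system \eqref{eq:system} has exactly one solution $\hat\theta$ in $\mathcal U$, and $\|\hat\theta-\theta\|\le Ct$.
\item[(b)] With probability at least $1-4rne^{-nt^2/(r+2)}$, in addition Lines 2--4 are well defined and $\max_{i,j}|\hat p_{ij}-p_{ij}|\le Ct$.
\end{enumerate}
In particular, with probability one, \eqref{eq:system} has a unique solution in $\mathcal U$ for all sufficiently large $n$. Moreover,
\[
\max_k|\hat\lambda_k-\lambda_k|=O_p(n^{-1/2}),\qquad
\max_{i,j}|\hat p_{ij}-p_{ij}|=O_p\Big(\sqrt{\log(n)/n}\Big),
\]
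and the second rate also holds almost surely.
\end{theorem}

The assertions following (b) contain Theorem~3.6 of \citet{fan2025}.

\begin{remark}[The meaning of probability one]
Solvability with probability one has to refer to all sufficiently large $n$ along the sequence of graphs, since it can fail at every fixed $n$. If $f\le1/2$, the graph is empty with positive probability. For $r\ge2$, the equation $\sum_kx_k^4=0$ then contradicts $|x_1|>|x_2|$.
\end{remark}

\begin{remark}[The fast variant]
Algorithm~3 of \citet{fan2025} allows repeated nodes in the counts. A sum with $b$ free indices then gains $O(n^{b-1})$ terms in $\{0,1\}$, so every normalized count changes by $O(1/n)$, deterministically and uniformly in $i$. Steps 2 and 3 of our proof use only bounds on the errors of the counts. They apply with $t+O(1/n)$ in place of $t$, and the asymptotic conclusions hold for this variant too.
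\end{remark}

\section{Discussion}
\label{sec:discussion}

The proof shows where each hypothesis is used. Concentration of the counts requires nothing of the graphon. Low rank gives the identities \eqref{eq:means}, conditions (i) and (ii) make them smoothly invertible, and condition (iii) keeps the factors in the last two lines of the algorithm bounded.

Like the original theorem, ours concerns a fixed graphon and asserts local uniqueness. \citet{fan2025} also estimate the function $f$ by sorting and interpolation under further assumptions, and we do not revisit that separate step. Sharp rates for sparse networks are likely to need another argument, because a family of disjoint paths inspects only $O(n)$ pairs of nodes.

\appendix

\section{Proofs}
\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Collect the global counts in $\hat z=(\hat c_3,\dots,\hat c_{r+2},\hat s_1,\dots,\hat s_r)$ and put $z=\mathbb E\hat z$. Write $\hat\ell_i=(\hat\ell_{ia})_{a=1}^r$, $\ell_i=(\ell_{ia})_{a=1}^r$ and $v_k=n^{-1}\sum_iG_k(U_i)^2$.

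\textbf{(Step 1.)} We first control the counts. Each statistic in the table is an average of $[0,1]$-valued variables $X_j$ over $j\in S^{(b)}$. Within a row these have a common mean, given by \eqref{eq:means} or, in the last row, by $1/K^2$.
\begin{center}
\begin{tabular}{llll}
\toprule
Statistic & $S$ & $b$ & $X_j$\\
\midrule
$\hat c_a$ & $[n]$ & $a$ & $E_{j_1j_2}\cdots E_{j_{a-1}j_a}E_{j_aj_1}$\\
$\hat s_a$ & $[n]$ & $a+1$ & $E_{j_1j_2}\cdots E_{j_aj_{a+1}}$\\
$\hat\ell_{ia}$, given $U_i$ & $[n]\setminus\{i\}$ & $a$ & $E_{ij_1}E_{j_1j_2}\cdots E_{j_{a-1}j_a}$\\
$v_k/K^2$ & $[n]$ & $1$ & $G_k(U_{j_1})^2/K^2$\\
\bottomrule
\end{tabular}
\end{center}
The variable $X_j$ depends only on the $U$'s and $\xi$'s indexed within $j$ and, in the third row, on $\xi_{ij_1}$ and the fixed value $U_i$. Pairwise disjoint tuples thus use disjoint sets of independent variables, and Lemma~\ref{lem:blocks} applies. In every row $|S|/b\ge n/(r+2)\ge1$, so $2\lfloor|S|/b\rfloor\ge n/(r+2)$. Each statistic therefore differs from its mean by more than $t$ with probability at most $q=2e^{-nt^2/(r+2)}$. In the third row, the mean is $\ell_{ia}$ and we integrate the conditional bound over $U_i$. By the union bound, the events
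\[
\mathcal A=\{\|\hat z-z\|\le t\},\qquad
\mathcal B=\mathcal A\cap\Big\{\max_i\|\hat\ell_i-\ell_i\|\le t,\ \max_k|v_k-1|\le K^2t\Big\}
\]
fail with probability at most $2rq$ and $(n+3)rq\le2nrq$, respectively. These are the probabilities in (a) and (b).

\textbf{(Step 2.)} We prove (a) on $\mathcal A$. On the open set
\[
D=\{(x,y):|x_1|>\cdots>|x_r|>0,\ y_1,\dots,y_r>0\},
\]
which contains $\theta$, define
\[
\Phi(x,y)=\bigg(\Big(\sum_kx_k^a\Big)_{a=3}^{r+2},\Big(\sum_kx_k^ay_k^2\Big)_{a=1}^r\bigg),\qquad
B(x,y)=(x_k^ay_k)_{1\le a,k\le r}.
\]
Within $D$, the system \eqref{eq:system} reads $\Phi(x,y)=\hat z$, while \eqref{eq:means} gives $\Phi(\theta)=z$. The Jacobian of $\Phi$ is block triangular, with diagonal blocks $(ax_k^{a-1})_{3\le a\le r+2,\,1\le k\le r}$ and $2B$. Each block is the Vandermonde matrix of the distinct numbers $x_1,\dots,x_r$, with rows and columns multiplied by nonzero factors. Both are therefore invertible throughout $D$.

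By the inverse function theorem, $\Phi$ maps some open set $\mathcal U$, with $\theta\in\mathcal U\subset D$, bijectively onto an open set containing $z$, and its inverse $\Phi^{-1}$ is smooth. The matrix function $\Psi(w)=B(\Phi^{-1}(w))^{-1}$ is then smooth as well. Choose $t_0\in(0,1]$ so that the cube $\{w:\|w-z\|\le t_0\}$ lies in $\Phi(\mathcal U)$. Both $\Phi^{-1}$ and $\Psi$ are Lipschitz on this compact convex set. On $\mathcal A$ the cube contains $\hat z$, so $\hat\theta=\Phi^{-1}(\hat z)$ is the unique solution in $\mathcal U$, and $\|\hat\theta-\theta\|\lesssim t$.

\textbf{(Step 3.)} We prove (b) on $\mathcal B$. Line~2 of the algorithm gives $\hat g_i=\Psi(\hat z)\hat\ell_i$, and \eqref{eq:means} gives $G(U_i)=\Psi(z)\ell_i$. Since $\|\hat\ell_i\|\le1$, for every $i$ we have
\[
\|\hat g_i-G(U_i)\|\le\|\Psi(\hat z)-\Psi(z)\|+\|\Psi(z)\|\,\|\hat\ell_i-\ell_i\|\lesssim t.
\]
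As $G$ is bounded and $t\le1$, it follows that $\|\hat g_i\|\lesssim1$ and
\[
|\hat\sigma_k-1|\le|\hat\sigma_k^2-1|\le\max_i|\hat g_{ik}^2-G_k(U_i)^2|+|v_k-1|\lesssim t.
\]
Decrease $t_0$ so that this bound forces $\hat\sigma_k\ge1/2$; the earlier constants remain valid. Then $|\tilde g_{ik}-G_k(U_i)|\lesssim t$ for all $i$ and $k$. Each factor of $\hat\lambda_k\tilde g_{ik}\tilde g_{jk}$ is now within a constant multiple of $t$ of its bounded target, so
\[
\max_{i\ne j}\Big|\sum_k\hat\lambda_k\tilde g_{ik}\tilde g_{jk}-\sum_k\lambda_kG_k(U_i)G_k(U_j)\Big|\lesssim t.
\]
The second sum is $p_{ij}\in[0,1]$, and truncating the first to $[0,1]$ cannot increase the error. This proves (b).

The remaining assertions follow from three choices of $t$, each at most $t_0$ for large $n$. With $t=t_0$, the failure probabilities in (a) are summable, and the Borel--Cantelli lemma gives unique solvability for all large $n$ almost surely. With $t=M/\sqrt n$, (a) fails with probability at most $4re^{-M^2/(r+2)}$, which tends to zero as $M\to\infty$. This is the eigenvalue rate. With $t=\sqrt{3(r+2)\log(n)/n}$, (b) fails with probability at most $4r/n^2$. This gives the sup-norm rate in probability and, by Borel--Cantelli, almost surely.
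\end{proof}

\section{Technical Lemma}
\label{app:lemma}

We use Hoeffding's lemma \citep{hoeffding1963}: if $X\in[0,1]$ has mean $p$, then $\mathbb Ee^{s(X-p)}\le e^{s^2/8}$ for every real $s$. The argument below is that of Section~5 of the same paper.

\begin{lemma}
\label{lem:blocks}
Let $S$ be a finite set, $1\le b\le|S|$ and $m=\lfloor|S|/b\rfloor$. Let $X_j$, $j\in S^{(b)}$, be $[0,1]$-valued random variables with common mean $p$, and let $\bar X$ be their average. Suppose that the variables indexed by any family of pairwise disjoint tuples are mutually independent. Then, for every $t>0$,
\[
\mathbb P(|\bar X-p|>t)\le2e^{-2mt^2}.
\]
\end{lemma}

\begin{proof}
For each ordering $\pi$ of $S$, cut its first $mb$ elements into $m$ consecutive $b$-tuples, and let $Y_\pi$ be the average of the $m$ independent variables they index. By symmetry every tuple occurs in equally many orderings, so $\bar X$ is the average of the $Y_\pi$. Convexity of the exponential, independence and Hoeffding's lemma give
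\[
\mathbb Ee^{s(\bar X-p)}\le\frac1{|S|!}\sum_\pi\mathbb Ee^{s(Y_\pi-p)}\le\Big(e^{s^2/(8m^2)}\Big)^m=e^{s^2/(8m)}.
\]
Markov's inequality with $s=\pm4mt$ bounds each tail by $e^{-2mt^2}$.
\end{proof}

\end{document}
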